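\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On Kernelized Bandits with Soft Constraints:\\ Cancellation Saves a Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In kernelized bandits with a soft constraint, regret can be measured against the best feasible action or against the best feasible distribution. The primal-dual analysis of Zhou and Ji controls the first by bounding the second. We show that this passage loses a polynomial factor. For arbitrary kernels, we give an algorithm with zero cumulative violation whose regret against the best action depends only on the information gain of thin neighborhoods of the \emph{level sets of the reward}, uniformly over the constraint. For the Mat\'ern kernel with smoothness $\nu>2$ on $[0,1]^d$ and every reward in an open dense set, the optimal rate under a worst-case constraint is $\widetilde\Theta(T^{(\nu+d-1)/(2\nu+d-1)})$, which is the usual rate with one dimension removed. For every non-constant reward, the $d$-dimensional rate remains unavoidable if the benchmark is a distribution, or if violations cannot cancel. Moreover, no algorithm is optimal for both benchmarks, and we determine their Pareto frontier up to logarithmic factors.
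\end{abstract}

\section{Introduction}

In kernelized bandits (KB), a learner maximizes an unknown function $f$ in a reproducing kernel Hilbert space (RKHS) from noisy evaluations \citep{srinivas}. Up to logarithmic factors, the minimax regret over $T$ rounds is $\sqrt{T\gamma_T}$, where $\gamma_T$ is the maximum information gain of the domain \citep{valko,li,ma}. For the Mat\'ern kernel with smoothness $\nu$ on $[0,1]^d$, this is $T^{\tau(d)}$ \citep{scarlett}, where
\[
\tau(m):=\frac{\nu+m}{2\nu+m}.
\]

\citet{zhou} add an unknown constraint $g(x)\le0$, which has its own kernel. The constraint is \emph{soft}: only the net violation $\cV(T)$ counts, so slack in one round offsets excess in another. They define the regret $\cR(T)$ against the best feasible action, and then bound the larger regret $\cR_+(T)$ against the best feasible distribution.

\textbf{Motivations.} Passing from $\cR$ to $\cR_+$ is convenient, because the benchmark becomes a linear program. It also gives up an advantage. Under $\cR$, the learner may mix feasible and infeasible actions while its competitor may not. If $f$ and $g$ are both worst-case Mat\'ern functions, this advantage is hidden by the unconstrained lower bound. Often, however, the objective is simple, such as the price of a cloud configuration, and the difficulty lies in the constraint, such as its latency. This leads us to ask:
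\begin{center}
\emph{Is a soft constraint cheaper to learn against the best action than against the best distribution,\\ and can one algorithm be optimal against both?}
\end{center}

\textbf{Contributions.} The answers are yes and no, respectively.
\begin{itemize}
\item We give an algorithm for arbitrary kernels that has zero violation and does not need to know the Slater constant. In its regret bound, the information gain of the domain is replaced by that of the slabs $\{\theta\le f\le\theta+w\}$ (Theorem~\ref{thm:main}).
\item For Mat\'ern kernels, it attains $\cR(T)=\tO(T^{\tau(d-1)})$ if $f$ has no critical points and $\nu\ge1$, or if $f$ is a Morse function and $\nu\ge2$. In one dimension this is $\tO(\sqrt T)$. The rate is optimal even when $f$ is known. If the reward kernel is polynomial of degree $p$, no condition on the shape of $f$ is needed, and the minimax exponent over both functions is $\tau(d-\min\{1,\nu/p\})$.
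\item The gain needs both the action benchmark and cancellation. Without either one, $\Omega(T^{\tau(d)})$ holds for \emph{every} non-constant reward (Theorem~\ref{thm:lower}).
\item The two regrets conflict. If $\max\{\cR,\cV\}$ is of order $T^a$, then $\max\{\cR_+,\cV\}$ is at least of order $T^{1-a\nu/(\nu+d)}$. For Morse rewards, this curve is attained for all $a\in[\tau(d-1),\tau(d)]$ (Theorem~\ref{thm:frontier}).
\end{itemize}

\subsection{Related Work}

The closest work is \citet{zhou}, whose model we use. They obtain $\cR_+(T)=\tO(\gamma_T\sqrt T)$, and zero violation after tightening the constraint. \citet{xu} and \citet{guo} bound both $\cR(T)$ and the non-cancelling violation by $\tO(\gamma_T\sqrt T)$. All of these bounds involve the information gain of the whole domain. By Theorem~\ref{thm:lower}, no sharpening of them under their own criteria can go below $T^{\tau(d)}$ for Mat\'ern kernels, whereas our bound does. \citet{losalka} use monotonicity of the safety function to obtain sublinear regret under a hard constraint. We place no shape condition on $g$.

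Instance-dependent bounds for unconstrained problems are governed by the set of near-optimal actions \citep{kleinberg,shekhar}. Applied to the Lagrangian, they give no uniform gain, because a suitable constraint makes the Lagrangian constant on the whole domain. It is well known from bandits with knapsacks that a distribution can earn more than any single action \citep{bwk}. Our question concerns the cost of learning each benchmark. A relative of our separation appears in adversarial bilateral trade, where a global budget makes the best fixed price learnable while the best distribution is not \citep{bernasconi}.

Several ingredients are borrowed. Elimination with maximum-variance sampling follows \citet{li}, and its confidence bound is from \citet{vakilia}. Exact penalties were used in Bayesian optimization by \citet{lu}. Paying for exploration with a safe action is the idea of conservative bandits \citep{wu}. Our lower bounds use the bump functions of \citet{bull} and \citet{scarlett}, and the trade-off argument resembles those for unknown smoothness \citep{locatelli}. The new step is to set the penalty at twice the cost of repaying a violation, which makes exploration free outside a single slab.

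\section{Problem Formulation and Preliminaries}

In round $t\le T$, the learner picks $x_t\in\X$ and observes $f(x_t)+\xi_t$ and $g(x_t)+\widetilde\xi_t$. The set $\X$ is either finite or $[0,1]^d$, and $T$ is known.

\textbf{Learning Problem.} Let $x^*$ maximize $f(x)$ subject to $g(x)\le0$. Let the distribution $\pi^*$ maximize $\E_\pi[f]$ subject to $\E_\pi[g]\le0$. Define
\begin{align*}
\cR(T)&:=Tf(x^*)-\sum_{t=1}^Tf(x_t), & \cV(T)&:=\Big[\sum_{t=1}^Tg(x_t)\Big]_+,\\
\cR_+(T)&:=T\,\E_{\pi^*}[f]-\sum_{t=1}^Tf(x_t), & \cV_\sharp(T)&:=\sum_{t=1}^T[g(x_t)]_+.
\end{align*}
We use the assumptions of \citet{zhou}, with the norm bounds scaled to one. With a single constraint, their Slater condition on distributions is equivalent to the following.

\begin{assumption}[Slater's condition]\label{ass:slater}
$\min_{\X}g\le-\delta$ for some $\delta\in(0,1]$.
\end{assumption}

\begin{assumption}[Boundedness]\label{ass:bound}
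The functions $f$ and $g$ have norm at most one in the RKHSs of kernels $k$ and $\widetilde k$, respectively, and $k(x,x),\widetilde k(x,x)\le1$. Given the past and $x_t$, each of $\xi_t,\widetilde\xi_t$ is $R$-sub-Gaussian.
\end{assumption}

In particular, $|f|,|g|\le1$. Throughout, $s:=\max f-\min f$.

\textbf{Gaussian Process Surrogate Model.} Consider points $x_1,\dots,x_n$ with Gram matrix $K$ and observation vector $y$. With $k_n(x):=(k(x_i,x))_{i\le n}$, the posterior mean and variance are
\[
\mu(x)=k_n(x)^\top(K+I)^{-1}y,\qquad \sigma^2(x)=k(x,x)-k_n(x)^\top(K+I)^{-1}k_n(x).
\]
For $S\subseteq\X$, let $\gamma_T(S)$ be the supremum of $\frac12\ln\det(I+K)$ over $x_1,\dots,x_T\in S$, with repetitions allowed and $\gamma_T(\emptyset)=0$. Define $\widetilde\gamma_T(S)$ in the same way from $\widetilde k$. Fischer's inequality bounds the determinant of a positive definite block matrix by the product of the determinants of its diagonal blocks. It gives
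\begin{equation}\label{eq:subadd}
\gamma_T(S\cup S')\le\gamma_T(S)+\gamma_T(S').
\end{equation}

\begin{definition}[Slab information gain]
A \emph{slab of width $w$} is a set $\{x\in\X:\theta\le f(x)\le\theta+w\}$ with $\theta\in\mathbb R$. Taking suprema over all such slabs $S$, let
\[
\Gamma(w):=1+\sup_S\gamma_T(S),\qquad \widetilde\Gamma(w):=1+\sup_S\widetilde\gamma_T(S),\qquad
D(w):=\frac{\Gamma(w)+(s/\delta)^2\,\widetilde\Gamma(w)}{w}.
\]
\end{definition}

The slabs are always those of $f$, so $D$ depends on $g$ only through $\delta$. A slab of width $w'\ge w$ is covered by at most $2w'/w$ slabs of width $w$. Hence \eqref{eq:subadd} implies
\begin{equation}\label{eq:mono}
\frac{\Gamma(w')}{w'}\le\frac{2\Gamma(w)}w,\qquad
\frac{\widetilde\Gamma(w')}{w'}\le\frac{2\widetilde\Gamma(w)}w,\qquad D(w')\le2D(w).
\end{equation}

\section{A Level-Set Bound for Constrained Kernelized Bandits}

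We first treat a finite domain and arbitrary kernels, and then specialize to Mat\'ern kernels on the cube.

\textbf{Algorithm.} The subroutine $\textsc{Estimate}(f,S,\eps)$ starts with an empty data set. It \emph{samples} a point of $S$ with the largest posterior variance, that is, it plays the point and records the reward. It repeats this until $\beta\sigma\le\eps$ on $S$, and then returns $\mu$. It always takes at least one sample. The subroutine $\textsc{Estimate}(g,S,\eps)$ does the same with $\widetilde k$ and the constraint feedback.

Algorithm~\ref{alg} first finds a strictly feasible \emph{anchor} $\bar x$ and estimates $s$. It then runs elimination on $f-\lambda[g]_+$. The counter $Q$ bounds the net violation, and $U(x)$ bounds $[g(x)]_+$. Once the anchor is found, each sample $x$ is preceded by the following \emph{prepayment}:
\begin{center}
set $Q\leftarrow Q+U(x)$; then, while $Q>0$, play $\bar x$ and set $Q\leftarrow Q-\hat\delta$.
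\end{center}
Feedback from these anchor plays is discarded. The algorithm halts after $T$ rounds.

\begin{algorithm}[t]
\caption{Penalize, Eliminate and Repay (\texttt{PER})}\label{alg}
\DontPrintSemicolon
\KwIn{$T$, $\beta$}
For $j=1,2,\dots$, let $\hat g\leftarrow\textsc{Estimate}(g,\X,2^{-j})$, until $\min\hat g\le-3\cdot2^{-j}$\;
$\bar x\leftarrow\arg\min\hat g$;\quad $\hat\delta\leftarrow-\hat g(\bar x)-2^{-j}$;\quad $Q\leftarrow$ number of rounds so far;\quad $U\equiv1$\;
For $j=1,2,\dots$, let $\hat f\leftarrow\textsc{Estimate}(f,\X,2^{-j})$, until $\hat s:=\max\hat f-\min\hat f\ge6\cdot2^{-j}$\;
$\bar s\leftarrow4\hat s/3$;\quad $\lambda\leftarrow2\bar s/\hat\delta$;\quad $\X_1\leftarrow\X$\;
\For{phase $\ell=1,2,\dots$}{
$\eps_\ell\leftarrow2^{-\ell}\bar s$;\quad $\hat f\leftarrow\textsc{Estimate}(f,\X_\ell,\eps_\ell)$;\quad $\hat g\leftarrow\textsc{Estimate}(g,\X_\ell,\eps_\ell/\lambda)$\;
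$\hat F\leftarrow\hat f-\lambda[\hat g]_+$;\quad $\X_{\ell+1}\leftarrow\{x\in\X_\ell:\hat F(x)\ge\max_{\X_\ell}\hat F-4\eps_\ell\}$\;
$U\leftarrow\min\{1,\ [\hat g]_++\eps_\ell/\lambda\}$\;
}
\end{algorithm}

We state the guarantee against the value
\[
b:=\max_{x\in\X}\Big\{f(x)-\frac{8s}{\delta}[g(x)]_+\Big\}\ \ge\ f(x^*),
\]
which is stable under discretization.

\begin{theorem}\label{thm:main}
Let $\X$ be finite, let $\alpha\in(0,1)$, and set $\beta=1+R\sqrt{2\ln(2|\X|T/\alpha)}$. There is an absolute constant $C$ such that, under Assumptions~\ref{ass:slater} and~\ref{ass:bound}, \texttt{PER} satisfies the following with probability at least $1-\alpha$.
\begin{enumerate}
\item[(i)] $\cV(t)=0$ for all $t\in[t_0,T]$, where $t_0=C\beta^2(1+\widetilde\gamma_T(\X))/\delta^3$.
\item[(ii)] For every $w\in(0,s]$,
\[
\cR(T)\le Tb-\sum_{t=1}^Tf(x_t)\le C\Big(wT+\beta^2\ln\Big(\frac{2s}w\Big)D(w)+\frac{\beta^2}{\delta}D(s)\Big).
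\]
\end{enumerate}
\end{theorem}

\begin{remark}
For fixed $\delta$, \eqref{eq:mono} reduces the bound to $\tO(wT+D(w))$. Replacing each slab by $\X$, and using also $\cR(T)\le sT$, gives $\tO(\sqrt{T(1+\gamma_T(\X)+\widetilde\gamma_T(\X))})$. The bound can be much smaller than this. For example, take $K$ independent arms whose mean rewards differ pairwise by $\Omega(1/K)$. Then $\Gamma(w),\widetilde\Gamma(w)=\tO(1+Kw)$, so the regret is $\tO(\sqrt T+K)$ in place of the usual $\sqrt{KT}$. For independent arms it suffices that $|f|,|g|\le1$; see the proof of Lemma~\ref{lem:est}.
\end{remark}

\textbf{Proof Sketch of Theorem~\ref{thm:main}.} Anchor plays cancel a unit of violation at a regret of at most $\lambda/2$. Up to estimation error, the cost of sampling $x$, including its repayment, is therefore at most
\[
b-f(x)+\frac\lambda2[g(x)]_+=\frac{b-f(x)}2+\frac{b-F(x)}2,\qquad F:=f-\lambda[g]_+.
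\]
In phase $\ell$, elimination makes the last term $O(\eps_\ell)$. It also removes the actions with $b-f(x)\gg\eps_\ell$. The actions with $f(x)-b\gg\eps_\ell$ may survive in large numbers, but their cost is negative. Only the samples in one slab of width $O(\eps_\ell)$ need to be counted, and their number is controlled by the information gain of that slab. The full proof is in Section~\ref{sec:proofmain}.

\subsection{Rates for Mat\'ern Constraints}\label{sec:matern}

From now on, $\X=[0,1]^d$ and $\widetilde k$ is a Mat\'ern kernel with smoothness $\nu>0$. Its RKHS $\cH$ consists of the restrictions to $\X$ of the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, so it contains all smooth functions. We fix the kernels, $R$ and $\delta$, and take $T$ large. Constants may also depend on $f$ unless stated otherwise. They never depend on $g$.

The unit balls of the Mat\'ern and polynomial RKHSs are uniformly H\"older continuous. Thus there is a grid of $\mathrm{poly}(T)$ points such that rounding to it changes $f$ and $g$ by at most $1/T$. We run \texttt{PER} on this grid with $\alpha=1/T$. On the grid, the Slater constant is at least $\delta/2$, the range of $f$ is at least $s-2/T$, and $b\ge f(x^*)-O(1/T)$. So discretization adds $O(1)$ to the regret.

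For $1/h\in\mathbb N$, divide $\X$ into $h^{-d}$ closed cubes of side $h$, called \emph{cells}.

\begin{definition}[Level dimension]
The function $f$ has \emph{level dimension at most $m$} if every slab of width $h^\nu$ meets at most $h^{-m}\,\mathrm{polylog}(1/h)$ cells, uniformly over the slabs as $h\to0$.
\end{definition}

The next two lemmas are proved in the appendix. We call $f\in C^2(\X)$ a \emph{Morse function} if its Hessian is non-singular at every zero of $\nabla f$ in $\X$.

\begin{lemma}\label{lem:gain}
If $S\subseteq\X$ meets at most $N$ cells, then $\widetilde\gamma_T(S)=O(N\ln(1+T)+Th^{2\nu})$. The same bound holds for the set of finitely supported distributions on $S$, with the kernel $(\pi,\pi')\mapsto\E_{x\sim\pi,x'\sim\pi'}[\widetilde k(x,x')]$.
\end{lemma}

\begin{lemma}\label{lem:cover}
The function $f$ has level dimension at most $d-1$ if (i) $\nu\ge1$, $f\in C^1(\X)$ and $\nabla f$ never vanishes, or (ii) $\nu\ge2$ and $f$ is a Morse function. Moreover, (iii) if $f$ is a non-constant polynomial of degree at most $p$, then every slab of width $vs$ meets at most $C_{d,p}(h^{1-d}+v^{1/p}h^{-d})$ cells.
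\end{lemma}

\begin{corollary}\label{cor:matern}
Let $k=\widetilde k$, and let $f$ be non-constant with level dimension at most $m$. With probability at least $1-1/T$, \texttt{PER} has $\cV(T)=0$ and $\cR(T)=\tO(T^{\tau(m)})$. If $\nu>2$, this applies with $m=d-1$ to an open dense subset of the unit ball of $\cH$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:gain} gives $\widetilde\gamma_T(\X)=\tO(T^{d/(2\nu+d)})$, so $t_0=o(T)$. Take $h=1/\lceil T^{1/(2\nu+m)}\rceil$ and $w=h^\nu$. The same lemma gives $D(w)=\tO(h^{-m-\nu})$, and hence $wT+D(w)=\tO(T^{\tau(m)})$.

For $\nu>2$, the space $\cH$ embeds continuously in $C^2(\X)$, so the Morse functions are open in $\cH$. They are dense because, by Sard's theorem, $f(x)+\langle v,x\rangle$ is a Morse function for almost every $v\in\mathbb R^d$.
\end{proof}

The algorithm knows neither $f$ nor $m$. With a polynomial reward kernel, the bound is also uniform in $f$.

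\begin{corollary}\label{cor:poly}
Let $k(x,x')=\big((1+\langle x,x'\rangle)/(1+d)\big)^p$ and $m=d-\min\{1,\nu/p\}$. With probability at least $1-1/T$, \texttt{PER} has $\cV(T)=0$ and $\cR(T)=\tO(T^{\tau(m)})$, uniformly over all $(f,g)$ satisfying Assumptions~\ref{ass:slater} and~\ref{ass:bound}.
\end{corollary}

\begin{proof}
The violation is handled as above. If $s\le2T^{-1/2}$, then $\cR(T)\le2\sqrt T$. Otherwise the range $s'$ of $f$ on the grid is at least $T^{-1/2}$. Take $h$ as above and $w=\max\{s'h^\nu,T^{-1/2}\}\le s'$. Since $k$ has finite rank, $\Gamma(w)/w=\tO(\sqrt T)$. By \eqref{eq:mono} and Lemmas~\ref{lem:gain} and~\ref{lem:cover}(iii),
\[
s'^2\,\widetilde\Gamma(w)/w\le2s'h^{-\nu}\,\widetilde\Gamma(s'h^\nu)=\tO(h^{-m-\nu}).
\]
Theorem~\ref{thm:main} now gives the claim, because $\tau(m)\ge1/2$.
\end{proof}

\section{Lower Bounds and the Trade-off Between the Two Regrets}

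In this section the noises are independent standard Gaussians. Fix $f$. For an algorithm, which may know $f$, $\delta$ and $T$, define
\[
L:=\sup_g\E\max\{\cR,\cV\},\qquad L_+:=\sup_g\E\max\{\cR_+,\cV\},\qquad L_\sharp:=\sup_g\E\max\{\cR,\cV_\sharp\}.
\]
All quantities are taken at time $T$, and $g$ ranges over the functions with $\|g\|_{\cH}\le1$ and $\min g\le-\delta$. Our upper bounds fail with probability $O(1/T)$, so they also bound these expectations.

\begin{theorem}\label{thm:lower}
For every non-constant $f\in\cH$, there are $c,\delta_0>0$ such that every algorithm satisfies the following for all $\delta\le\delta_0$ and all large $T$.
\begin{enumerate}
\item[(a)] $L\ge c\,T^{\tau(d-1)}$. If $f$ is a positive multiple of $-x_{(1)}^p$, where $x_{(1)}$ is the first coordinate and $p>\nu$ is an integer, then $L\ge c\,T^{\tau(d-\nu/p)}$.
\item[(b)] $L\cdot(L_+/T)^{(\nu+d)/\nu}\ge c$. In particular, $L_+=\Omega(T^{\tau(d)})$.
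\item[(c)] $L_\sharp\ge c\,T^{\tau(d)}$.
\end{enumerate}
\end{theorem}

By part (a), Corollary~\ref{cor:matern} with $m=d-1$ and Corollary~\ref{cor:poly} are optimal up to logarithmic factors, for every sufficiently small fixed $\delta$. By part (b), an algorithm with $L_+=\tO(T^{\tau(d)})$ has $L=\widetilde\Omega(T^{\tau(d)})$, so it forfeits the whole gain. The next theorem shows that the curve in part (b) is exact.

\begin{theorem}\label{thm:frontier}
In the setting of Corollary~\ref{cor:matern}, let $a\in[\tau(m),\tau(d)]$. There is an algorithm, which knows neither $f$ nor $\delta$, such that with probability $1-O(1/T)$,
\[
\cV(T)=0,\qquad \cR(T)=\tO(T^a),\qquad \cR_+(T)=\tO\big(T^{1-a\nu/(\nu+d)}\big).
\]
\end{theorem}

For example, let $d=1$ and $\nu=5/2$, and let $f$ be a Morse function. The Pareto-optimal pairs of exponents for $(L,L_+)$ form the segment from $(1/2,\,9/14)$ to $(7/12,\,7/12)$.

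\section{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We begin with two properties of the subroutine. In this section, $C$ denotes an absolute constant that may change from line to line.

\begin{lemma}\label{lem:est}
(i) With probability at least $1-\alpha$, every completed call with set $S$ and accuracy $\eps$ has error at most $\eps$ on $S$. (ii) For any $S'\subseteq\X$, any call $\textsc{Estimate}(f,S,\eps)$, completed or not, takes at most $1+3\beta^2\gamma_T(S')/\eps^2$ samples in $S'$. The same holds for $g$ with $\widetilde\gamma_T$.
\end{lemma}

\begin{proof}
(i) The sample points of a call, and the rounds in which they are played, are determined when the call starts. With $v=(K+I)^{-1}k_n(x)$, we have
\[
\sigma^2(x)=\Big\|k(\cdot,x)-\sum_iv_ik(\cdot,x_i)\Big\|^2+|v|^2.
\]
So the bias of $\mu(x)=v^\top y$ is at most $\sigma(x)$, and its noise is conditionally $R\sigma(x)$-sub-Gaussian. A union bound over $\X$ and at most $T$ calls gives the claim. (For an independent arm sampled $n$ times, the bias is $|f(x)|/(n+1)\le\sigma(x)$ whenever $|f(x)|\le1$.)

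(ii) Every sample after the first has variance above $\eps^2/\beta^2$ when it is chosen. Deleting the data outside $S'$ can only increase these variances. The resulting variances $\sigma_i^2\le1$ of the samples in $S'$ satisfy $\sum_i\sigma_i^2\le\sum_i\ln(1+\sigma_i^2)/\ln2\le3\gamma_T(S')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work on the event of Lemma~\ref{lem:est}(i).

\textbf{Initialization.} Line 1 stops at the latest when $2^{-j}\le\delta/4$. By Lemma~\ref{lem:est}(ii), it uses $n_0\le C\beta^2(1+\widetilde\gamma_T(\X))/\delta^2$ rounds. When it stops, $\hat\delta\ge2\cdot2^{-j}$ and $\min g\ge-\hat\delta-2\cdot2^{-j}$. Hence
\[
g(\bar x)\le-\hat\delta,\qquad \delta/2\le\hat\delta\le1.
\]
Line 3 stops at the latest when $2^{-j}\le s/8$, so for $s>0$ it takes at most $C\beta^2\Gamma(s)/s^2$ samples. When it stops, $|\hat s-s|\le\hat s/3$. Hence
\begin{equation}\label{eq:lambda}
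s\le\bar s\le2s,\qquad 2s/\hat\delta\le\lambda\le8s/\delta.
\end{equation}

\textbf{Elimination.} Let $F=f-\lambda[g]_+$. By \eqref{eq:lambda}, $\max F\ge b$. In phase $\ell$ we have $|\hat F-F|\le2\eps_\ell$ on $\X_\ell$. By induction, a maximizer of $F$ is never eliminated, and $F\ge\max F-8\eps_\ell$ on $\X_{\ell+1}$. Thus, during any phase $\ell\ge2$, every $x\in\X_\ell$ satisfies
\begin{equation}\label{eq:active}
b-f(x)\le b-F(x)\le16\eps_\ell,\qquad [g(x)]_+\le U(x)\le[g(x)]_++4\eps_\ell/\lambda.
\end{equation}

\textbf{Constraint violation.} After line 2, the net sum $\sum_{i\le t}g(x_i)$ is at most $Q$ at the end of every round $t$. This is because $g(\bar x)\le-\hat\delta$, and $U\ge[g]_+$ at every sampled point. The first prepayment brings $Q$ to a non-positive value by round $n_0+(n_0+1)/\hat\delta+1\le t_0$. Each later round is either an anchor play, which decreases the net sum, or a sample taken with $Q\le0$. This proves (i).

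\textbf{Regret.} Since $b\le\max f$, each round contributes at most $s$ to $\sum_t(b-f(x_t))$. Set $U=1$ for the samples of line 1. The counter $Q$ always exceeds $-\hat\delta$, and at most one prepaid sample is cut off by the horizon. So there are at most $1+(1+\sum_{\text{samples}}U(x))/\hat\delta$ anchor plays. Therefore
\begin{equation}\label{eq:charge}
\sum_{t=1}^T(b-f(x_t))\le\frac{3s}\delta+\sum_{\text{samples }x}\chi(x),\qquad \chi(x):=b-f(x)+\frac s{\hat\delta}\,U(x).
\end{equation}
(If the horizon ends during line 1, this holds with $\hat\delta:=\delta$.)

First consider the samples of line 1, line 3 and phase 1. As $\eps_1\ge s/2$ and $\eps_1/\lambda=\hat\delta/4$, their number is at most
\[
C\beta^2\big(\Gamma(s)/s^2+\widetilde\Gamma(s)/\delta^2\big)=C\beta^2D(s)/s.
\]
Each has $\chi\le3s/\delta$, so together they contribute at most $C\beta^2D(s)/\delta$. This also absorbs the first term of \eqref{eq:charge}, because $D(s)\ge s$.

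Next consider a sample $x$ in phase $\ell\ge2$. By \eqref{eq:lambda} and \eqref{eq:active},
\[
\chi(x)\le b-f(x)+\frac\lambda2[g(x)]_++2\eps_\ell
=\frac{b-f(x)}2+\frac{b-F(x)}2+2\eps_\ell
\le\frac{b-f(x)}2+10\eps_\ell.
\]
Combining this with $b-f(x)\le16\eps_\ell$ gives
\begin{equation}\label{eq:key}
\chi(x)\le18\eps_\ell\cdot\mathbf 1\{b-16\eps_\ell\le f(x)\le b+20\eps_\ell\}.
\end{equation}
The set in \eqref{eq:key} is a slab $S_\ell$ of width $36\eps_\ell$, and $\eps_\ell\le1$. By Lemma~\ref{lem:est}(ii) with $S'=S_\ell$, phase $\ell$ contributes at most
\[
18\eps_\ell\Big(2+\frac{3\beta^2\big(\gamma_T(S_\ell)+\lambda^2\widetilde\gamma_T(S_\ell)\big)}{\eps_\ell^2}\Big)\le C\beta^2D(36\eps_\ell).
\]
At most $\log_2(2s/w)$ phases have $\eps_\ell\ge w$, and by \eqref{eq:mono} each contributes at most $C\beta^2D(w)$. By \eqref{eq:key}, the remaining phases contribute at most $18wT$ in total. This proves (ii).
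\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ with $\psi(0)=1$ and support in the open ball of radius $1/2$. Let $z_1,\dots,z_M\in\X$ be $h$-separated, and put $\psi_j(x)=\psi((x-z_j)/h)$. These bumps have disjoint supports. Scaling of the Sobolev norm gives $\|\psi_j\|_{\cH}\le C_0h^{-\nu}$ for $h\le1$. Set
\[
\eta:=h^\nu/(24C_0),\qquad\text{so that}\qquad\|8\eta\psi_j\|_{\cH}\le1/3.
\]
Let $N_j$ be the number of rounds played in the support of $\psi_j$. Write $\mathbb P_j$ and $\E_j$ for probability and expectation under the constraint $g_j$.

\begin{lemma}\label{lem:test}
Let $g_j=g_0-A\eta\psi_j$ with $0\le A\le8$, and let $n=\sum_j\E_0N_j$. If $M\ge64$ and $\eta^2n\le2^{-16}M$, then $\E_jN_j\le T/32$ for some $j\ge1$.
\end{lemma}

\begin{proof}
Choose $j$ with $\E_0N_j\le n/M\le T/64$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le32\eta^2n/M$. By Pinsker's inequality, the total variation distance is at most $4\eta\sqrt{n/M}\le1/64$. The claim follows because $0\le N_j\le T$.
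\end{proof}

Suppose that $M=\Omega(h^{-m})$ centers are available as $h\to0$, with $m>0$. Since $n\le T$, the hypotheses of the lemma hold for large $T$ when $h=c_1T^{-1/(2\nu+m)}$ with a small constant $c_1$. For this choice,
\begin{equation}\label{eq:scale}
\eta T=\Omega(T^{\tau(m)}).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $\kappa\in(0,1]$ such that $\kappa\|f-\theta\|_{\cH}\le1/3$ for all $\theta\in[\min f,\max f]$. Let $\psi_*$ be a fixed bump centered at a minimizer of $f$, whose support in $\X$ lies in $\{f\le\min f+s/4\}$. Choose $\kappa_*>0$ with $\kappa_*\|\psi_*\|_{\cH}\le1/3$, and set $\delta_0=\min\{\kappa s/4,\kappa_*/2\}$. For small $\eta$, every constraint below has norm at most one, by the triangle inequality, and is at most $-\delta_0$ at that minimizer. On every sample path,
\begin{equation}\label{eq:lagr}
2\max\{\cR,\cV\}\ge\kappa\cR+\sum_tg(x_t),
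\end{equation}
and the same holds with $\cR_+$ in place of $\cR$. Let $\theta_0=\min f+s/2$.

\textbf{Part (a).} Let $\theta\in[\theta_0,\max f]$ and $m>0$. Suppose that there are $\Omega(h^{-m})$ centers with $|f(z_j)-\theta|\le\eta/(2\kappa)$. Define
\[
g_0=\kappa(f-\theta)+\eta,\qquad g_j=g_0-2\eta\psi_j.
\]
Under $g_j$ the point $z_j$ is feasible, so $\kappa f(x^*)\ge\kappa\theta-\eta/2$. Hence
\[
\kappa\cR+\sum_tg_j(x_t)\ge\eta T/2-2\eta N_j.
\]
Lemma~\ref{lem:test}, \eqref{eq:scale} and \eqref{eq:lagr} give $L=\Omega(T^{\tau(m)})$.

For $d\ge2$, take $\theta=\theta_0$. There are two balls of equal radius in $\X$, with $f<\theta_0$ on one and $f>\theta_0$ on the other. They are joined by $\Omega(h^{1-d})$ parallel segments that are $h$-separated. Each segment contains a point with $f=\theta_0$, so we can take $m=d-1$.

For a positive multiple of $-x_{(1)}^p$, take $\theta=0$. The centers can then be any points with $x_{(1)}\le c'h^{\nu/p}$, for a constant $c'>0$, so we can take $m=d-\nu/p$.

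It remains to prove $L=\Omega(\sqrt T)$ for $d=1$. Let $g_\pm=\kappa(f-\theta_0)\pm\eta'$ with $\eta'=1/(4\sqrt T)$, and let $Z=\kappa\sum_t(f(x_t)-\theta_0)$. Under $g_-$ we have $\kappa\cR=\eta'T-Z$. Under $g_+$ we have $\cV=[Z+\eta'T]_+$. The KL divergence between the two laws is $1/8$, so $\mathbb P_-(Z\le0)+\mathbb P_+(Z>0)\ge3/4$. Hence $L\ge3\eta'T/8$.

\textbf{Part (b).} By (a), $L_+\ge L\ge1$ for large $T$. Choose $h$ so that $\eta=2L_+/T$. We may assume that $\eta$ is below a small constant, since otherwise the claim follows from $L\ge1$.

Pick $x^\circ$ with $f(x^\circ)=\theta_0$, and let $q(x)=|x-x^\circ|^2/d\in[0,1]$. Take $M=\Omega(h^{-d})$ centers at distance at least $1/4$ from $x^\circ$. For small $h$, we have $M\ge64$, and $q\ge1/(64d)$ on the supports of the bumps. Define
\[
g_0=\kappa(f-\theta_0)+\eta q,\qquad g_j=g_0-8\eta\psi_j.
\]

Consider distributions that put mass $1/3$ on $z_j$ and split the rest between a minimizer and a maximizer of $f$. The two extreme splits give $\E_\pi[g_j]\le-\kappa s/6+\eta<0$ and $\E_\pi[g_j]\ge\kappa s/6-8\eta>0$. So some split has $\E_\pi[g_j]=0$, and for this split
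\[
\kappa(\E_\pi[f]-\theta_0)=\E_\pi[8\eta\psi_j-\eta q]\ge5\eta/3.
\]
Under $g_j$, it follows that
\[
\kappa\cR_++\sum_tg_j(x_t)\ge5\eta T/3-8\eta N_j.
\]
If $\E_jN_j\le T/32$ for some $j$, then \eqref{eq:lagr} gives $2L_+>\eta T$, which contradicts the choice of $\eta$. By Lemma~\ref{lem:test}, we must have $n>2^{-16}M/\eta^2$.

Under $g_0$ the point $x^\circ$ is feasible, so $\kappa\cR+\sum_tg_0(x_t)\ge\eta\sum_tq(x_t)$. Therefore
\[
2L\ge\frac{\eta n}{64d}=\Omega\big(h^{-d}/\eta\big)=\Omega\big(\eta^{-(\nu+d)/\nu}\big).
\]
This is the first claim. The second follows from $L\le L_+$.

\textbf{Part (c).} Take $\Omega(h^{-d})$ centers in $\{f\ge\max f-s/4\}$, and define
\[
g_0=\eta-\kappa_*\psi_*,\qquad g_j=g_0-2\eta\psi_j.
\]
Choose $h$ as in \eqref{eq:scale} with $m=d$, and choose $j$ by Lemma~\ref{lem:test}. Let $N_*$ count the rounds in the support of $\psi_*$. Under $g_j$ the point $z_j$ is feasible, so
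\[
\cR\ge\frac s2N_*-\frac s4(T-N_*),\qquad \cV_\sharp\ge\eta(T-N_*-N_j).
\]
If $\E_jN_*\ge T/2$, then $\E_j\cR\ge sT/8$. Otherwise $\E_j\cV_\sharp\ge15\eta T/32=\Omega(T^{\tau(d)})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:frontier}}

We treat a finitely supported distribution $\pi$ as an action, played by drawing $x\sim\pi$. Write $f(\pi)=\E_\pi[f]$ and $g(\pi)=\E_\pi[g]$. With the kernel of Lemma~\ref{lem:gain}, these functions still have norm at most one, and the feedback noise is $\sqrt{1+R^2}$-sub-Gaussian. So Theorem~\ref{thm:main} applies to any finite set of such actions that contains the grid.

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
The algorithm has three stages, of lengths $T_1=\lceil T^{a/\tau(d)}/2\rceil$, $T-T_1-T_3$ and $T_3=\lceil\sqrt T\ln T\rceil$. Let $\pi_t$ be the action chosen in round $t$. Both runs of \texttt{PER} below use $\alpha=1/T$.

\textbf{Stage 1.} Run \texttt{PER} on the mixtures of two grid points whose weights are multiples of $1/T$. There are $\mathrm{poly}(T)$ such actions. By Lemma~\ref{lem:gain}, their information gain at horizon $T_1$ is $\tO(T_1^{d/(2\nu+d)})$.

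The point $(f(\pi^*),g(\pi^*))$ lies on the boundary of the convex hull of the compact planar set $\{(f(x),g(x)):x\in\X\}$. So $\pi^*$ can be taken to have at most two atoms, and rounding it shows that $b\ge f(\pi^*)-O(1/T)$. Apply Theorem~\ref{thm:main} with $w=T_1^{-\nu/(2\nu+d)}$. The average $\bar\pi$ of $\pi_1,\dots,\pi_{T_1}$ then satisfies
\begin{equation}\label{eq:stage1}
g(\bar\pi)\le0,\qquad f(\pi^*)-f(\bar\pi)\le\tO\big(T_1^{\tau(d)-1}\big)=\tO\big(T^{-a\nu/(\nu+d)}\big).
\end{equation}
In terms of the values $f(\pi_t)$, this stage has regret $\tO(T_1^{\tau(d)})=\tO(T^a)$ against either benchmark.

\textbf{Stage 2.} Run \texttt{PER} afresh on the grid together with the single extra action $\bar\pi$. By \eqref{eq:subadd}, the extra action raises the slab information gains by $O(\ln T)$. Since $g(\bar\pi)\le0$, we now have $b\ge\max\{f(x^*)-O(1/T),f(\bar\pi)\}$. As in Corollary~\ref{cor:matern}, the sums over this stage satisfy
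\[
\sum_tg(\pi_t)\le0,\qquad\sum_t(b-f(\pi_t))\le\tO(T^{\tau(m)}).
\]
So this stage has regret $\tO(T^a)$ against $x^*$. By \eqref{eq:stage1}, its regret against $\pi^*$ is $\tO(T^a+T^{1-a\nu/(\nu+d)})$.

\textbf{Stage 3.} Play the anchor of Stage 2, whose constraint value is at most $-\delta/4$. This adds $O(T_3)$ regret and makes $\sum_{t\le T}g(\pi_t)\le-\delta T_3/4$.

By the Azuma--Hoeffding inequality, with probability $1-O(1/T)$, replacing $\pi_t$ by the drawn point $x_t$ changes the sums of $f$ and $g$ by $O(\sqrt{T\ln T})$. This is less than $\delta T_3/4$ for large $T$, so $\cV(T)=0$. The regret bounds follow by adding the three stages, since $1/2\le a\le1-a\nu/(\nu+d)$.
\end{proof}

\section{Conclusion}

Against the best feasible action, a learner with a soft constraint pays only for exploration near one level set of the reward. For Mat\'ern kernels with $\nu>2$ and generic rewards, this removes exactly one dimension from the optimal exponent. Competing optimally with the best distribution gives that dimension back, and Theorems~\ref{thm:lower} and~\ref{thm:frontier} determine the intermediate trade-offs.

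Our results concern one constraint, and they are sharp in $T$ up to logarithmic factors for a fixed small Slater constant. The optimal dependence on that constant remains open. Also, \texttt{PER} maintains an active subset of a grid. We do not know whether one unconstrained acquisition step per round, as in primal-dual methods, can attain the same rate.

\appendix

\section{Proof of Lemma~\ref{lem:gain}}

We split the kernel into a finite-rank part and a small remainder, as in \citet{vakilib}, but we do so cell by cell.

\begin{proof}
The Mat\'ern kernel has the feature map $\Phi(x)=(\omega\mapsto e^{i\langle\omega,x\rangle})$ in $L^2(\varrho)$, where the spectral density satisfies $\varrho(\omega)=O((1+|\omega|)^{-2\nu-d})$. Let $J=\lfloor\nu\rfloor+1$. Let $W$ be the span of the functions
\[
\mathbf 1\{|\omega|\le1/h\}\,P(\omega)\,e^{i\langle\omega,z\rangle},
\]
where $P$ is a polynomial of degree less than $J$ and $z$ is the center of a cell meeting $S$. Then $\dim W=O(N)$. For $x$ in the cell with center $z$, Taylor expansion of $e^{i\langle\omega,x-z\rangle}$ gives
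\[
\mathrm{dist}(\Phi(x),W)^2\le\int_{|\omega|\le1/h}(\sqrt d\,h|\omega|)^{2J}\varrho(\omega)\,d\omega+\int_{|\omega|>1/h}\varrho(\omega)\,d\omega=O(h^{2\nu}).
\]
By convexity, the same bound holds for $\E_\pi[\Phi]$ when $\pi$ is supported on $S$.

Projecting onto $W$ and $W^\perp$ splits any $T\times T$ Gram matrix as $K=K_1+K_0$. Both parts are positive semidefinite, with $\mathrm{rank}\,K_1=O(N)$, $\mathrm{tr}\,K_1\le T$ and $\mathrm{tr}\,K_0=O(Th^{2\nu})$. Hence
\[
\ln\det(I+K)\le\ln\det(I+K_1)+\mathrm{tr}\,K_0=O(N\ln(1+T)+Th^{2\nu}).\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{lem:cover}}

\begin{proof}
Consider a box with sides at most $r$ on which some partial derivative of $f$ has modulus at least $u$. Integrating along that coordinate shows that a slab of width $w$ meets the box in volume at most $r^{d-1}w/u$.

(i) By uniform continuity of $\nabla f$, the domain is a union of $O(1)$ such boxes with $u=\Omega(1)$. The cells meeting a slab of width $h^\nu\le h$ lie in a slab of width $O(h)$, whose volume is $O(h)$. So there are $O(h^{1-d})$ of them.

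(ii) By (i), we may assume that the critical set $Z$ is non-empty. It is finite, and $|\nabla f(x)|$ is comparable to $\mathrm{dist}(x,Z)$. Only $O(1)$ cells are within distance $\sqrt d\,h$ of $Z$. Every other cell is at a distance in $[r,2r]$ from $Z$, for one of $O(\ln(1/h))$ values $r=2^i\sqrt d\,h\le\sqrt d$ with $i\ge0$. Such a cell lies in $A_r=\{x\in\X:r\le\mathrm{dist}(x,Z)\le3r\}$, and $f$ varies on it by $O(rh)$. Since $h^\nu\le rh$, those that meet a given slab of width $h^\nu$ lie in a slab of width $O(rh)$.

As $\nabla f$ is Lipschitz, $A_r$ is covered by $O(1)$ boxes in $\X$ with sides at most $r$ and $u=\Omega(r)$. The wider slab therefore meets $A_r$ in volume $O(r^{d-1}h)=O(h)$. So each value of $r$ contributes $O(h^{1-d})$ cells.

(iii) We use two published facts about a non-zero polynomial $P$ of degree at most $p$. First, for every $E\subseteq\X$ of positive measure, $\sup_\X|P|\le(4d/\mathrm{vol}\,E)^p\sup_E|P|$ \citep{brudnyi}. Second, the points of $\X$ within distance $\rho$ of the zero set of $P$ have volume at most $C_{d,p}\,\rho$ \citep{wongkew}.

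Write the slab as $E=\{x\in\X:|P(x)|\le vs/2\}$, where $P$ is $f$ minus a constant. Since $\sup_\X|P|\ge s/2$, the first fact gives $\mathrm{vol}\,E\le4d\,v^{1/p}$. So at most $4d\,v^{1/p}h^{-d}$ cells are contained in $E$. Any other cell that meets $E$ meets the zero set of $P-vs/2$ or of $P+vs/2$. By the second fact with $\rho=\sqrt d\,h$, there are $O_{d,p}(h^{1-d})$ such cells.
\end{proof}

\end{document}
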